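\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Mirror Descent as Exponential Weights:\\ A Proof in One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van der Hoeven, Van Erven and Kot{\l}owski showed that Mirror Descent
plays the mean of Exponential Weights (EW) whenever its regularizer is
conjugate to the cumulant generating function of a regular exponential
family. Their proof confines EW to the family by the minimum relative
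entropy theorem, and then converts Kullback-Leibler divergences into
Bregman divergences. We give a proof that needs neither step. It writes
the EW objective as a sum of two terms that are minimized by the same
distribution. This one identity handles the update and the projection,
for both the lazy and the greedy algorithm. It also shows that the EW
distributions exist and are unique, and it allows domains containing
points that are not the mean of any member of the family.
\end{abstract}

\section{Introduction}

\emph{Exponential Weights} (EW) \citep{Vovk,LW} maintains a distribution
over actions, whereas \emph{Mirror Descent} (MD) maintains a single
action. The central theorem of \citet[Section~3.3, ``Mirror Descent as
EW'']{HEK} says that, for a suitable prior, this action is the mean of
that distribution. We give a simpler proof of this theorem.

The original proof, in their Appendix~C, matches the \emph{values} of two
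optimization problems. It merges update and projection into one
constrained problem, and slices the feasible distributions according to
their mean. On each slice it applies the minimum relative entropy theorem
\citep[Theorem~3.1.4]{Ihara}, which requires the slice to contain a member
of the exponential family. It then invokes the equality between
Kullback-Leibler (KL) and Bregman divergences within the family
\citep{Banerjee} to recognize the MD objective. This settles the greedy
case, and the lazy case is left to an analogous argument.

Here we look only at the \emph{gradient} of the MD objective $j$, and only
at its minimizer $v$. If $Q_v$ is the member of the family with mean $v$,
then the EW objective at a distribution $P$ is
\[
  \KL(P\|Q_v)+\inner{\nabla j(v)}{\E_P[w]}+\text{constant},
\]
and $Q_v$ minimizes each term separately. There is no merging of steps and
no nested minimization, and no divergence has to be evaluated. We recall
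the algorithms in Section~\ref{sec:algorithms}, prove the theorem in
Section~\ref{sec:main}, and give examples in Section~\ref{sec:examples}.

\paragraph{Related Work}
The closest earlier work is the proof just described. A precursor of the
theorem appears in the thesis of \citet{Hoeven}, and \citet[Lemma~9]{EK}
treat the Gaussian projection step, also by slicing according to the mean.
\citet{KR} relate MD to optimization \emph{within} an exponential family,
again through the equality of KL and Bregman divergences.

The ideas we use are classical. Changing the reference measure in a KL
divergence is how \citet{Csiszar75} characterizes information projections.
Tilting to the minimizer of a conjugate function over a convex set is the
dominating point method of \citet{Ney}. Its link with information
projections is developed in far greater generality by \citet{Csiszar84}
and, through duality in Orlicz spaces, by \citet{Leonard}. We therefore
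claim no novelty for the content of Lemma~\ref{lem:step} below. Our
contribution is to observe that MD's usual first-order condition
\citep{CT} already certifies the solution of each EW step, so that the
theorem follows by direct verification, without any of this theory.

\section{Exponential Weights and Mirror Descent}
\label{sec:algorithms}

In round $t=1,2,\ldots$ a learner picks $w_t$ in a convex set
$\W\subseteq\R^d$ and receives the gradient $g_t=\nabla f_t(w_t)$ of a
convex loss $f_t$. Both algorithms run on the linearized losses
$w\mapsto\inner{g_t}{w}$ with learning rates $\eta_t>0$. They are shown in
Figure~\ref{fig:algorithms}, where we have multiplied the update
objectives of \citet{HEK} by $\eta_t$ and written $\mu_P=\E_P[w]$.

\begin{figure}[ht]
\centering\small
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|c|}
\hline
\multicolumn{2}{|c|}{\textbf{Lazy:} $a_t=1$, \
$z_t=\eta_t\sum_{s=1}^t g_s$ \qquad\qquad
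\textbf{Greedy:} $a_t=t$, \ $z_t=\eta_t g_t$}\\
\hline
Mirror Descent & Exponential Weights\\
\hline
$\tilde w_{t+1}=\argmin_{u}\ \inner{z_t}{u}+B(u\|w_{a_t})$ &
$\tilde P_{t+1}=\argmin_{P}\ \inner{z_t}{\mu_P}+\KL(P\|P_{a_t})$\\
$w_{t+1}=\argmin_{u\in\W}\ B(u\|\tilde w_{t+1})$ &
$P_{t+1}=\argmin_{P:\,\mu_P\in\W}\ \KL(P\|\tilde P_{t+1})$\\
\hline
\end{tabular}
\caption{Each round consists of an update followed by a projection.}
\label{fig:algorithms}
\end{figure}

As in \citet{HEK}, MD is defined for a \emph{Legendre} function $F$. This
means that $F$ is closed and convex, that it is differentiable and
strictly convex on the nonempty interior of its domain, and that
$\|\nabla F\|\to\infty$ at the boundary of that interior. The convex
conjugate $F^*$ is then Legendre too, and $\nabla F^*$ is a bijection from
$D=\operatorname{int}\operatorname{dom}F^*$ to
$\operatorname{int}\operatorname{dom}F$ with inverse $\nabla F$
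\citep[Theorem~26.5]{Rockafellar}. MD starts from $w_1\in\W\cap D$ and
uses the Bregman divergence
\[
  B(u\|x)=F^*(u)-F^*(x)-\inner{\nabla F^*(x)}{u-x},\qquad x\in D.
\]
Its iterates remain in $D$, because $\|\nabla F^*\|$ blows up at the
boundary.

Now let $F(\theta)=\ln\int e^{\inner{\theta}{w}}\dd K(w)$ be the cumulant
generating function of a nonnegative measure $K$ on $\R^d$. For $x\in D$
define the distribution
\begin{equation}\label{eq:family}
  \dd Q_x(w)=e^{\inner{\theta}{w}-F(\theta)}\,\dd K(w),
  \qquad\text{where }\theta=\nabla F^*(x).
\end{equation}
Differentiating under the integral shows that $Q_x$ has mean
$\nabla F(\theta)=x$. We only consider distributions $P$ that have a mean,
which loses nothing because all others have $\KL(P\|Q_x)=\infty$. These
routine facts about iterates and means also underlie the original proof.
We check them in Appendix~\ref{app:standard} for completeness.

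\section{Mirror Descent as Exponential Weights}
\label{sec:main}

\begin{theorem}[Mirror Descent as EW]\label{thm:main}
Let the Legendre function $F$ be a cumulant generating function. Run lazy
or greedy MD from $w_1$, and run the same version of EW, with the same
learning rates, from the prior $P_1=Q_{w_1}$. Then, for as long as MD is
defined, the minimizers that define EW exist, are unique, and equal
\[
  \tilde P_t=Q_{\tilde w_t},\qquad P_t=Q_{w_t}.
\]
In particular, $w_t=\E_{P_t}[w]$.
\end{theorem}

The prior is the member of the family with natural parameter
$\nabla F^*(w_1)$, so the theorem of \citet{HEK} is the case in which the
family is \emph{regular}, meaning that $\operatorname{dom}F$ is open. All
the work is in the following lemma.

\begin{lemma}[One Step]\label{lem:step}
Let $C\subseteq\R^d$ be convex, $x\in D$ and $z\in\R^d$. If $v\in C\cap D$
minimizes $j(u)=\inner{z}{u}+B(u\|x)$ over $C$, then $Q_v$ is the unique
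minimizer of $J(P)=\inner{z}{\mu_P}+\KL(P\|Q_x)$ over
$\{P:\mu_P\in C\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:family}, there is a constant $c$ such that
$\ln\frac{\dd Q_v}{\dd Q_x}(w)=\inner{\nabla F^*(v)-\nabla F^*(x)}{w}+c$.
The expectation of this affine function under $P$ is finite, and adding it
to $\KL(P\|Q_v)$ gives $\KL(P\|Q_x)$. Since
$\nabla j(v)=z+\nabla F^*(v)-\nabla F^*(x)$, we obtain
\begin{equation}\label{eq:identity}
  J(P)=\KL(P\|Q_v)+\inner{\nabla j(v)}{\mu_P}+c,
\end{equation}
where both sides may be $+\infty$. The first term is zero at $P=Q_v$ and
positive elsewhere. The second term is also minimal at $Q_v$, which has
mean $v$: as $v$ minimizes $j$ over the convex set $C$, the directional
derivative $\inner{\nabla j(v)}{u-v}$ is nonnegative for every $u\in C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $P_s=Q_{w_s}$ for all $s\le t$, as is the case for $t=1$.
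Then the two algorithms have made the same predictions, so they have the
same $z_t$. Lemma~\ref{lem:step} with $(C,x,z)=(\R^d,w_{a_t},z_t)$ gives
$\tilde P_{t+1}=Q_{\tilde w_{t+1}}$. With $(C,x,z)=(\W,\tilde w_{t+1},0)$
it then gives $P_{t+1}=Q_{w_{t+1}}$.
\end{proof}

\section{Examples}
\label{sec:examples}

The first two priors below are those of \citet{HEK}. The third lies
outside the hypotheses of their theorem.

\begin{example}[Gradient Descent]
For $K=\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, we have
$Q_x=\mathcal N(x,\Sigma)$ and
$B(u\|x)=\frac12(u-x)^\top\Sigma^{-1}(u-x)$. For $\Sigma=\sigma^2I$,
Theorem~\ref{thm:main} identifies the EW mean with Gradient Descent at
learning rates $\sigma^2\eta_t$. For general $\Sigma$,
Lemma~\ref{lem:step} with $z=0$ is the Gaussian projection lemma of
\citet{EK}, which is used to derive Online Newton Step from EW.
\end{example}

\begin{example}[Unnormalized Relative Entropy on the Simplex]
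Let $K$ give mass $\prod_i 1/w_i!$ to each $w\in\{0,1,2,\ldots\}^d$. Then
$F(\theta)=\sum_i e^{\theta_i}$, $F^*(u)=\sum_i(u_i\ln u_i-u_i)$, and
$Q_x$ is a product of Poisson distributions with means $x_i>0$. Let $\W$
be the probability simplex, with $d\ge2$. A point mass at a vertex is
feasible for EW and has finite divergence from every $Q_x$, but no member
of the family has that vertex as its mean. A proof by slicing needs a
further argument to dispose of such competitors, whereas
\eqref{eq:identity} applies to them as it stands.
\end{example}

\begin{example}[Inverse Barrier]
Let $K$ be the L\'evy distribution, with density
$(2\pi w^3)^{-1/2}e^{-1/(2w)}$ on $w>0$. Then
$F(\theta)=-\sqrt{-2\theta}$ with domain $(-\infty,0]$, so the family is
not regular. But $F$ is Legendre, with $F^*(u)=1/(2u)$ for $u>0$. MD with
this regularizer therefore plays the mean of EW, and the $Q_x$ are inverse
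Gaussian distributions.
\end{example}

\section{Discussion}

We end with two remarks. First, subtracting from \eqref{eq:identity} its
value at $Q_v$ shows that $J(P)\ge J(Q_v)+\KL(P\|Q_v)$ for all feasible
$P$. For $z=0$ this is the Pythagorean inequality that \citet{HEK} take
from \citet{Csiszar75} to bound the regret of EW. In the present setting,
the identity thus supplies that ingredient as well. Second, convexity of
$\W$ is used only in the first-order condition at $v$ and in keeping $v$
away from the boundary of $D$. This assumption, which is part of Online
Convex Optimization anyway, is what allows a single member of the family
to be compared with all competitors at once.

\appendix

\section{Proofs of the Standard Facts from Section~\ref{sec:algorithms}}
\label{app:standard}

\paragraph{The Iterates Remain in $D$}
This is well known \citep[see][Theorem~3.12]{BB}. Each iterate $v$
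minimizes a function $j=F^*+\text{affine}$ over a convex set $C$ that
contains $w_1\in D$. Take a closed ball in $D$ with center $w_1$ and
radius $\varepsilon>0$, and let $M$ be the maximum of $j$ on it. For
$0<s<1$ the point $v_s=v+s(w_1-v)$ lies in $C\cap D$. The convex function
$s\mapsto j(v_s)$ is minimal at $0$, hence nondecreasing, so
$\inner{\nabla j(v_s)}{w_1-v_s}\ge0$. For any unit vector $e$, it follows
that
\[
  M\ge j(v_s)+\inner{\nabla j(v_s)}{w_1+\varepsilon e-v_s}
   \ge j(v)+\varepsilon\inner{\nabla j(v_s)}{e}.
\]
Thus $\nabla j(v_s)$ stays bounded as $s\downarrow0$, and $v$ cannot lie
on the boundary of $D$.

\paragraph{Means}
Because $\theta=\nabla F^*(x)$ is interior to $\operatorname{dom}F$, for
small $\varepsilon>0$ we have
\[
  \E_{Q_x}\big[e^{\varepsilon\|w\|_1}\big]
  \le\sum_{\sigma\in\{-1,1\}^d}e^{F(\theta+\varepsilon\sigma)-F(\theta)}
  <\infty.
\]
By dominated convergence we may therefore differentiate $F$ under the
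integral at $\theta$. Next, suppose $\KL(P\|Q_x)<\infty$. Integrating
Young's inequality $pb\le p\ln p-p+e^b$ against $Q_x$, with
$p=\dd P/\dd Q_x$ and $b=\varepsilon\|w\|_1$, gives
$\E_P\|w\|_1<\infty$, so $P$ has a mean.

\end{document}
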